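\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Proj}{\mathbf{Proj}_V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Boundary of the Feasible Set Determines the Speedup\\
of Projected Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $m$ clients, decentralized stochastic gradient descent (D-SGD) lowers the error on smooth convex problems after $T$ rounds from $1/\sqrt{T}$ to $1/\sqrt{mT}$. We ask on which feasible sets this speedup survives when every client projects its own iterate. If the normal of the boundary is H\"older continuous with exponent $p-1\in[0,1]$, then the last iterate of the unmodified algorithm, run with linearly decaying step sizes, has error $\OO(1/\sqrt{mT}+(\tau/T)^{p/(p+1)})$, where $\tau$ is the mixing time of the graph. Euclidean balls, and also every fixed polytope, enjoy the rate with $p=2$. The exponent $p/(p+1)$ is optimal for every $p$. It cannot be improved by any step size rule, any graph or any number of clients, even for linear losses in dimension three. In particular, there is no worst-case speedup over general convex sets. The usual weighted average of the iterates has no speedup even on a ball. As a consequence, we determine the optimal worst-case excess generalization error of projected D-SGD on well-connected graphs.
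\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) parallelizes well on smooth convex problems. A server that averages $m$ stochastic gradients and then projects onto a convex set $V$ reaches the error $\OO(1/\sqrt{mT}+1/T)$ in $T$ rounds, whatever the shape of $V$ \citep{dekel}. The factor $m$ in the leading term is called the linear speedup. Decentralized SGD (D-SGD) replaces the server by communication along a graph, and without constraints it keeps the speedup \citep{lian,koloskova}.

\citet{sun} studied the stability and generalization of D-SGD with a projection at every client. They take $V$ to be a ball. They prove stability for the last iterate, and they pass to a weighted average of the iterates to control the optimization error. In their algorithm a client projects a point that carries the full noise of its own gradient, before any averaging has reduced that noise. As the projection is nonlinear, part of the noise becomes a bias, which more clients cannot remove.

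The choice of the ball and the choice of the output both look like matters of convenience. This leads to our question: \emph{does it matter that $V$ is a ball, and which output keeps the linear speedup?} It turns out that each choice can decide whether there is any speedup at all.

\subsection{Contributions}
To the best of our knowledge, these are the first rates for projected D-SGD that are sharp in the regularity of the feasible set.
\begin{enumerate}
\item \textit{No speedup for the weighted average}: On a ball, with a linear loss, the weighted average has error $\Omega(1/\sqrt T)$ for all $m$, all graphs and all nonincreasing step sizes (Proposition~\ref{pro:ave}).

\item \textit{Speedup for the last iterate}: If $V$ has a $C^{1,p-1}$ boundary, linearly decaying step sizes give the last iterate of every client the error $\OO(1/\sqrt{mT}+(\tau/T)^{p/(p+1)})$, with explicit constants and no separate dependence on the dimension (Theorem~\ref{th:up}). A fixed polytope admits the rate with $p=2$ (Proposition~\ref{pro:poly}).

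\item \textit{Matching lower bounds}: For each $p\in[1,2]$, the term $T^{-p/(p+1)}$ is unavoidable on every graph, with i.i.d.\ data and arbitrary adaptive step sizes (Theorem~\ref{th:low}). For $p>1$ and arbitrary data, the dependence on $\tau$ is unavoidable too (Theorem~\ref{th:graph}).

\item \textit{Excess generalization}: With $n$ samples per client on a well-connected graph, the number of rounds needed for the optimal statistical error $1/\sqrt{mn}$ has order $n+(mn)^{(p+1)/(2p)}$ (Theorem~\ref{th:gen}).
\end{enumerate}

\section{Prior Art}
Two lines of work are relevant here.

\medskip
\noindent\textbf{Decentralized optimization with constraints}
The projected decentralized stochastic method goes back to \citet{ram}. Its last iterate was recently analyzed for nonsmooth losses by \citet{wu}. These analyses use the nonexpansiveness of the projection at each client and then sum over the clients. This is valid on every convex set, but the noise term is not divided by $m$, and for convex losses it leads to the order $1/\sqrt T$. Our lower bound with $p=1$ shows that no bound that is uniform over convex sets can do better. \citet{olshevsky} considers exact subgradients. He shows that the influence of the graph disappears for the step sizes $t^{-\beta}$ with $1/2<\beta<1$, and can persist for $\beta=1/2$.

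Two papers are closest to our question. \citet{yuan} observed that an average of projected points leaves the boundary, and called this the curse of primal averaging. Their remedy is a different algorithm that averages dual variables, as in \citet{duchi}. \citet{choi} study the deterministic, strongly convex case with a constant step size $\alpha$. They bound the limiting distance to the solution by $\OO(\sqrt\alpha)$ in general and by $\OO(\alpha)$ on a half-space, and they suggest that smooth domains behave like the half-space. We study function values, with noise and without strong convexity. In this setting a constant step size costs $\Omega(\alpha)$ even at a flat boundary.

Lower bounds caused by a bias of the iterates are known for local SGD \citep{glasgow}, where the bias comes from the nonlinearity of the gradient. Our hard losses are linear. Our lower bounds concern D-SGD itself; for the limits of general decentralized methods, see \citet{kluger}.

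\medskip
\noindent\textbf{Stability and last iterates}
The stability analysis of SGD by \citet{hardt} was carried over to decentralized methods by \citet{richards} and \citet{sun}. \citet{lebars} removed the additive graph term of the latter paper under a condition on the step size, and \citet{zeng} relaxed the Lipschitz and smoothness assumptions. We use the argument of \citet{lebars} as it stands, so the new part of our excess generalization bound is the optimization error. To reach the last iterate we use a weighted form of the suffix argument of \citet{shamir}. The value of linear decay for the last iterate of centralized methods was found by \citet{zamani} and \citet{defazio}. Our potential function has the form used for dual averaging \citep{nesterov}. Its construction borrows firm thresholding \citep{gao} and, for polytopes, randomized smoothing \citep{smoothing}.

\section{Setup}
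This section fixes the algorithm, the errors and the assumptions.

\subsection{Problem Formulation}
\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $x_j$ for the $j$th coordinate of $x$, and $s_+=\max\{s,0\}$. A \emph{body} is a compact convex set $V\subset\RR^d$ with nonempty interior. Its support function is $h_V(\nu)=\max_{x\in V}\ip{\nu}{x}$. A vector $\nu\ne0$ is a \emph{normal} at $y\in V$ if $\ip{\nu}{y}=h_V(\nu)$.

Client $i$ stores the samples $\xi_{1(i)},\dots,\xi_{n(i)}$. The local, empirical and population risks are
\[
f_i(x)=\frac1n\sum_{l=1}^n f(x;\xi_{l(i)}),\qquad
f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad
F(x)=\EE_{\xi\sim\mathcal D}f(x;\xi).
\]
The mixing matrix $W=[w_{il}]$ is symmetric and doubly stochastic, with $\lambda:=\|W-P\|_{\rm op}<1$, where all entries of $P$ equal $1/m$. With $\|\cdot\|_\infty$ denoting the largest absolute row sum, its \emph{mixing time} is
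\[
\tau:=\min\{k\ge1:\|W^k-P\|_\infty\le 1/2\}\le\Big\lceil\frac{\ln(2\sqrt m)}{1-\lambda}\Big\rceil .
\]
All clients start from the same $x^0\in V$. In round $t=0,1,\dots$, client $i$ draws $j_t(i)$ uniformly from $\{1,\dots,n\}$, independently of the past and of the other clients, and sets
\begin{equation}\label{alg}
\tilde x^t(i)=\sum_{l=1}^m w_{il}x^t(l),\qquad
x^{t+1}(i)=\Proj\big(\tilde x^t(i)-\alpha_t g^t(i)\big),
\end{equation}
where $g^t(i)=\nabla f(x^t(i);\xi_{j_t(i)})$. This is Algorithm~1 of \citet{sun}. Its two outputs are
\[
x^T=\frac1m\sum_{i=1}^m x^T(i)\qquad\text{and}\qquad
{\rm ave}(x^T)=\frac{\sum_{t=1}^{T-1}\alpha_tx^t}{\sum_{t=1}^{T-1}\alpha_t}.
\]
Let $x^*$ minimize $f$ over $V$. The \emph{optimization error} of an output $x$ is $\EE f(x)-f(x^*)$, for a fixed and arbitrary data set. Its \emph{excess generalization error} is $\epsilon_{\text{ex-gen}}=\EE F(x)-\min_VF$, for data drawn i.i.d.\ from $\mathcal D$.

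\subsection{Assumptions}
\begin{assumption}\label{ass1}
Each $f(\cdot;\xi)$ is convex on $\RR^d$ with an $L$-Lipschitz gradient, and $\|\nabla f(x;\xi)\|\le B$ for $x\in V$.
\end{assumption}
We write $\sigma^2\le B^2$ for a bound on the conditional variance of $g^t(i)$ given the data and the past.

\begin{assumption}\label{ass2}
The body $V$ has diameter at most $D$ and is \emph{$(p,H)$-smooth} for some $p\in[1,2]$. That is, any unit normals $\nu,\nu'$ at any boundary points $y,y'$ satisfy
\[
\|\nu-\nu'\|\le H\|y-y'\|^{p-1}.
\]
\end{assumption}
A ball of radius $r$ is $(2,1/r)$-smooth, and the $\ell_p$ balls give examples for $1<p<2$. With $0^0=1$, every body is $(1,2)$-smooth.

\section{Optimization Error of Projected D-SGD}
We treat the two outputs in turn, and then show that the rate of the last iterate is optimal. All proofs are in the supplementary materials.

\subsection{The Weighted Average}
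\begin{proposition}\label{pro:ave}
Let $V$ be the unit ball, $x^0=0$, and $f(x;\xi)=3-\xi x_1$ with $\xi$ uniform on $\{3,-1\}$. For all $m$, $n$, $W$, $T\ge2$ and all deterministic step sizes $\alpha_0\ge\alpha_1\ge\dots>0$,
\[
\EE F({\rm ave}(x^T))-\min_VF\ge\frac{1}{600\sqrt T}.
\]
The optimization error obeys the same bound if each client stores the two values equally often.
\end{proposition}
The cause is a boundary layer. The projection cancels outward noise and leaves inward noise alone, so the mean of the clients stays at a distance of order $\alpha_t$ from the boundary. For $L=\lambda=0$, Lemma~3 of \citet{sun} would give the rate $1/\sqrt{mT}$ for ${\rm ave}(x^T)$. The factor $1/m$ in that lemma therefore cannot be kept when the projection is active.

\subsection{The Last Iterate}
\begin{theorem}\label{th:up}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. Let $T\ge\tau$, $\alpha>0$, $\alpha_t=\alpha(1-t/T)$ and $\rho=12\alpha B\tau$. Then each $x\in\{x^T,x^T(1),\dots,x^T(m)\}$ satisfies
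\[
\EE f(x)-f(x^*)\le\frac{D^2+72\rho^2\ln(eT/\tau)}{\alpha T}+\frac{6\alpha\sigma^2}{m}+24BH\rho^p+81L\rho^2 .
\]
In particular, $\alpha=\min\{\sqrt{m/T},\ \tau^{-1}(\tau/T)^{1/(p+1)}\}$ gives
\begin{equation}\label{rate}
\EE f(x)-f(x^*)=\OO\Big(\frac1{\sqrt{mT}}+\Big(\frac\tau T\Big)^{\frac p{p+1}}\Big),
\end{equation}
with a constant that depends only on $B,L,D,H$.
\end{theorem}
For a fixed $\tau$, the speedup is linear as long as $m=\OO(T^{(p-1)/(p+1)})$. On a ball of radius $r$, the projection merely replaces $L$ by a multiple of $L+B/r$. The lower-order term is then $T^{-2/3}$, as in the unconstrained bound of \citet{koloskova}.

The proof follows an auxiliary point $z^t$, obtained by moving $x^t$ onto the boundary whenever $x^t$ lies in the boundary layer. A client can only be projected when $x^t$ is in that layer, and its normal is then almost a normal at $z^t$. So the projection costs $\OO(\rho^p)$ at $z^t$, while it costs $\OO(\rho)$ at $x^t$. We choose the map $x^t\mapsto z^t$ to be a subgradient of a convex function, which lets $x^t$ act as the dual variable of a dual averaging scheme. Linear decay finally shrinks the layer and brings $x^T$ close to $z^T$. The algorithm never computes $z^t$.

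Corners alone do not prevent such a construction.
\begin{proposition}\label{pro:poly}
Let Assumption~\ref{ass1} hold and let the body $V$ be a polytope. Then the step sizes of Theorem~\ref{th:up} for $p=2$ give \eqref{rate} with $p=2$, with a constant that depends only on $B$, $L$ and $V$.
\end{proposition}
This covers boxes, $\ell_1$ balls and solid simplices.

\subsection{Lower Bounds}
In the next theorem the step sizes are arbitrary nonnegative numbers. They may differ between the clients, and they may depend on the data and on all earlier rounds.

\begin{theorem}\label{th:low}
For each $p\in[1,2]$ there is $c_p>0$ with the following property. For every $T\ge1$ there are a $(p,6)$-smooth body $V\subset\RR^3$ with $D=9$, a point $x^0\in V$, a linear loss with $B=2$ and a two-point distribution $\mathcal D$ such that
\[
\EE F(x^t)-\min_VF\ge c_p\,T^{-\frac p{p+1}}\qquad(0\le t\le T)
\]
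for all $m$, all $W$, all $n\ge8\ln T$ and all step sizes. The optimization error obeys the same bound if each client stores the two values equally often. For $p>1$, the body does not depend on $T$.
\end{theorem}
Since the loss is linear, the bound also holds for every deterministic weighted average of $x^0,\dots,x^T$. On the same instance, averaging the $m$ gradients before projecting gives the error $\OO(1/\sqrt{mT})$. For $p=1$ the body is a polytope that changes with $T$, so the constant in Proposition~\ref{pro:poly} must depend on the shape of $V$.

For $p>1$ the body is the convex hull of a small and a large $\ell_p$ ball that rest on one plane. Its floor is a valley that narrows towards the small ball, and the risk falls gently in that direction. Large steps throw the clients against the walls, and the projection moves them back towards the wide end. Small steps do not cover the distance in time.

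The dependence on the graph in \eqref{rate} is also sharp.
\begin{theorem}\label{th:graph}
Let $p\in(1,2]$, let $m$ be even, let $W=\lambda\mathbb I+(1-\lambda)P$ with $0\le\lambda<1$, and let $T\ge\tau$. On the body of Theorem~\ref{th:low} there are a linear loss with $B=2$ and a data set with $\sigma=0$ such that, for every sequence $\alpha_t\ge0$,
\[
f(x^t)-f(x^*)\ge c_p'\Big(\frac\tau T\Big)^{\frac p{p+1}}\qquad(0\le t\le T),
\]
where $c_p'>0$ depends only on $p$.
\end{theorem}
As $\lambda$ varies, $\tau$ takes every positive integer value.

\section{Excess Generalization for Convex Problems}
Stability and optimization bounds are now available for the same output $x^T$, and they can be added directly. We assume $w_{ii}\ge1/2$, which is obtained by replacing $W$ with $(\mathbb I+W)/2$.

\begin{theorem}\label{th:gen}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, let $\min_iw_{ii}\ge1/2$ and $T\ge\tau$, and put $N=m\min\{n,T\}$. With $\alpha_t=\alpha(1-t/T)$ and
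$\alpha=\frac1{1+L}\min\{\sqrt N/T,\ \tau^{-1}(\tau/T)^{1/(p+1)}\}$, the output $x^T$ satisfies
\[
\epsilon_{\text{\rm ex-gen}}=\OO\Big(\frac1{\sqrt N}+\Big(\frac\tau T\Big)^{\frac p{p+1}}\Big),
\]
with a constant that depends only on $B,L,D,H$. Conversely, let $n\ge8\ln T$. For every $W$ and all deterministic step sizes, some instance with $(B,L,D,H)=(2,0,9,6)$ has
$\epsilon_{\text{\rm ex-gen}}=\Omega(1/\sqrt N+T^{-p/(p+1)})$, with a constant that depends only on $p$.
\end{theorem}
The two bounds match when $\tau=\OO(1)$. If also $n\ge8\ln(2mn)$, then $\Theta(n+(mn)^{(p+1)/(2p)})$ rounds are necessary and sufficient for the worst-case error $\OO(1/\sqrt{mn})$. For $p=2$ this is $n+(mn)^{3/4}$. For $p=1$ it is $mn$, the number of steps that one machine needs for all the data.

\section{Conclusion}
We determined the worst-case rate of projected D-SGD on smooth convex losses, under the best step sizes, as a function of the regularity of the feasible set. The ball in the formulation of \citet{sun} permits a linear speedup that general convex sets do not, and the last iterate attains it while the weighted average does not. Three questions remain: 1) our lower bound for $p=2$ uses the hull of two balls, and a single ball may permit a lower-order term below $T^{-2/3}$; 2) Theorem~\ref{th:graph} uses heterogeneous data, and i.i.d.\ data may permit a milder dependence on $\tau$; 3) our step sizes use the horizon $T$, and we do not know the best rate without it.

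\begin{thebibliography}{99}\small
\bibitem[Choi and Kim(2023)]{choi} W. Choi and J. Kim. On the convergence analysis of the decentralized projected gradient descent method. arXiv:2303.08412, 2023.
\bibitem[Defazio et al.(2023)]{defazio} A. Defazio, A. Cutkosky, H. Mehta and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.
\bibitem[Dekel et al.(2012)]{dekel} O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. \emph{JMLR}, 2012.
\bibitem[Duchi et al.(2012a)]{duchi} J. Duchi, A. Agarwal and M. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. \emph{IEEE Trans. Automat. Control}, 2012.
\bibitem[Duchi et al.(2012b)]{smoothing} J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.}, 2012.
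\bibitem[Gao and Bruce(1997)]{gao} H.-Y. Gao and A. Bruce. WaveShrink with firm shrinkage. \emph{Statistica Sinica}, 1997.
\bibitem[Glasgow et al.(2022)]{glasgow} M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. \emph{AISTATS}, 2022.
\bibitem[Hardt et al.(2016)]{hardt} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Hoffman(1952)]{hoffman} A. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem[Kluger et al.(2026)]{kluger} N. Kluger, A. Attia and T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
\bibitem[Koloskova et al.(2020)]{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.
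\bibitem[Le Bars et al.(2024)]{lebars} B. Le Bars, A. Bellet, M. Tommasi, K. Scaman and G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. \emph{ICML}, 2024.
\bibitem[Lian et al.(2017)]{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu. Can decentralized algorithms outperform centralized algorithms? \emph{NeurIPS}, 2017.
\bibitem[Nesterov(2009)]{nesterov} Y. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 2009.
\bibitem[Olshevsky(2020)]{olshevsky} A. Olshevsky. Asymptotic network independence and step-size for a distributed subgradient method. arXiv:2003.06739, 2020.
\bibitem[Ram et al.(2010)]{ram} S. S. Ram, A. Nedi\'c and V. Veeravalli. Distributed stochastic subgradient projection algorithms for convex optimization. \emph{J. Optim. Theory Appl.}, 2010.
\bibitem[Richards and Rebeschini(2020)]{richards} D. Richards and P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. \emph{JMLR}, 2020.
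\bibitem[Shamir and Zhang(2013)]{shamir} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Sun et al.(2021)]{sun} T. Sun, D. Li and B. Wang. Stability and generalization of the decentralized stochastic gradient descent. \emph{AAAI}, 2021. Numbering as in arXiv:2102.01302.
\bibitem[Wu et al.(2026)]{wu} H. Wu, C. Yin, Y. Dai and L. Wang. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992, 2026.
\bibitem[Yuan et al.(2021)]{yuan} H. Yuan, M. Zaheer and S. Reddi. Federated composite optimization. \emph{ICML}, 2021.
\bibitem[Zamani and Glineur(2023)]{zamani} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\bibitem[Zeng and Lei(2025)]{zeng} S. Zeng and Y. Lei. Stability and generalization analysis of decentralized SGD: sharper bounds beyond Lipschitzness and smoothness. \emph{ICML}, 2025.
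\end{thebibliography}

\appendix
\begin{center}{\Large\bf Supplementary materials}\end{center}

\section{Technical Lemmas}
\subsection{Lemmas for the Upper Bounds}
In this subsection Assumption~\ref{ass1} holds, and $T,\alpha_t,\rho$ are as in Theorem~\ref{th:up}. For $0\le t\le T$ put
\[
k_t=\max\{T-t,\tau\},\qquad\rho_t=\rho k_t/T .
\]
The sequence $\rho_t$ is nonincreasing, $\rho_0=\rho$, and $\alpha_tB\le\rho_t$.

\begin{lemma}\label{lem:cons}
For all $i$ and $0\le t\le T$, we surely have $\|x^t(i)-x^t\|\le\rho_t$.
\end{lemma}

\begin{definition}
Let $K\ge1$ and $\kappa\ge0$. A \emph{$(K,\kappa,p)$-rounding} of $V$ is a family of functions $\psi_r:V\to\RR$ and Borel maps $\Phi_r:V\to V$, indexed by $r>0$, with the following properties for all $x,x'\in V$. Here $\psi_0(x)=\|x\|^2/2$.
\begin{enumerate}
\item[(R1)] $\psi_r(x')\ge\psi_r(x)+\ip{\Phi_r(x)}{x'-x}$.
\item[(R2)] $\|\Phi_r(x)-x\|\le Kr$, and $|\psi_r(x)-\psi_{r'}(x)|\le K^2(r^2-r'^2)$ for $0\le r'\le r$.
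\item[(R3)] $\|\Phi_r(x)-\Phi_r(x')\|\le K\|x-x'\|+\kappa r^p$.
\item[(R4)] If $\nu$ is a unit normal at $y$ and $\|y-x\|\le r$, then $\ip{\nu}{y-\Phi_r(x)}\le\kappa r^p$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:smooth}
A $(p,H)$-smooth body has a $(3,6H,p)$-rounding.
\end{lemma}

\begin{lemma}\label{lem:poly}
If the body $V$ is a polytope, it has a $(K,\kappa,2)$-rounding for some $K$ and $\kappa$.
\end{lemma}

Given a rounding, define
\[
z^t=\Phi_{\rho_t}(x^t),\qquad
G_t(u)=\sup_{x\in V}\big\{\psi_{\rho_t}(x^t)-\psi_{\rho_t}(x)+\ip{u}{x-x^t}\big\}.
\]
The choice $x=x^t$, property (R1) and property (R2) give, respectively,
\begin{equation}\label{G}
G_t\ge0,\qquad G_t(z^t)=0,\qquad G_0(x^*)\le D^2/2+2K^2\rho^2 .
\end{equation}
Let $\EE_t$ be the expectation given the rounds $0,\dots,t-1$.

\begin{lemma}\label{lem:step}
Let $0\le t<T$, and let $u\in V$ be determined by the rounds $0,\dots,t-1$. Then
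\[
\alpha_t\EE_t[f(z^{t+1})-f(u)]\le G_t(u)-\EE_tG_{t+1}(u)+e_t,
\]
where
\[
e_t=\alpha_t\Big(\frac{K\alpha_t\sigma^2}m+2B\kappa\rho_t^p+\frac92K^2L\rho_t^2\Big)+2K^2(\rho_t^2-\rho_{t+1}^2).
\]
\end{lemma}

\subsection{Lemmas for the Lower Bounds}\label{sec:hard}
The hard instance has a parameter $\eta>0$.
\begin{itemize}
\item For $p>1$, let $q=p/(p-1)$ and $\delta=(32q\eta)^{1/p}$, and let $U$ be the unit $\ell_p$ ball of $\RR^3$.
\item For $p=1$, let $\delta=64\eta$, and let $U$ be the convex hull of the eight points $(\pm1,0,0)$, $(0,\pm1,0)$ and $(0,\pm\delta,\pm1)$.
\end{itemize}
We take $\eta$ so small, in terms of $p$, that $\eta\le1/4$ and $\delta\le1$, and that $6(4\delta)^{p-1}\le1/2$ if $p>1$. Note that $\eta\le\delta$. With $o=(4,0,1)$, set
\[
V=\bigcup_{1\le s\le2}s(o+U),\qquad x^0=(8,0,0),\qquad
f(x;\xi)=2+\eta x_1-\xi x_2+x_3,
\]
where $\xi$ is uniform on $\{\pm1\}$. The set $V$ is the convex hull of $o+U$ and $2(o+U)$. It lies in $[3,10]\times[-2,2]\times[0,4]$, it contains $x^0$ and $(4,0,0)$, and it is symmetric under $x_2\mapsto-x_2$. So we may take $D=9$ and $B=2$.

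We measure progress by the linear function $\ell(x)=x_1-\eta x_3$, which a gradient step does not change. On $V$ we have $\ell\ge2$ and
\begin{equation}\label{gap}
F(x)-\min_VF\ge F(x)-F(4,0,0)\ge\eta(\ell(x)-4).
\end{equation}

\begin{lemma}\label{lem:body}
The body $V$ is $(p,6)$-smooth.
\end{lemma}

\begin{lemma}\label{lem:tri}
Let $x\in V$, $\alpha\ge0$ and $\xi\in\{\pm1\}$. Put $y=x-\alpha\nabla f(x;\xi)$, $x'=\Proj(y)$ and $\beta=(\alpha-x_3)_+$. At least one of the following holds:
\begin{enumerate}
\item[(a)] $\ell(x')\ge\min\{5,\ \ell(x)+3\eta\beta\}$;
\item[(b)] $\ell(x')\ge\ell(x)-\eta\min\{2\alpha,\ \beta+2\delta\}$, and also $|x_2'|\le2\delta$ and $|x_2'-y_2|\le\alpha/2$.
\end{enumerate}
\end{lemma}

\section{Proofs of Technical Lemmas}
\subsection{Proof of Lemma \ref{lem:cons}}
Let $\pi^t(i)=x^{t+1}(i)-\tilde x^t(i)$. Since $\tilde x^t(i)\in V$, nonexpansiveness gives $\|\pi^t(i)\|\le\alpha_tB$. In particular,
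\begin{equation}\label{move}
\|x^{t+1}-x^t\|\le\alpha_tB .
\end{equation}
Unrolling \eqref{alg} gives $x^t(i)-x^t=\sum_{j=0}^{t-1}\sum_l(W^j-P)_{il}\,\pi^{t-1-j}(l)$. For $b=\lfloor j/\tau\rfloor$ we have $W^j-P=(W^\tau-P)^b(W^{j-b\tau}-P)$, so $\|W^j-P\|_\infty\le2^{1-b}$. Moreover, $\alpha_{t-1-j}\le\alpha(T-t+(b+1)\tau)/T$. Hence
\[
\|x^t(i)-x^t\|\le\frac{2\alpha B\tau}T\sum_{b\ge0}\frac{T-t+(b+1)\tau}{2^b}
=\frac{4\alpha B\tau}T(T-t+2\tau)\le\rho_t .
\]

\subsection{Proof of Lemma \ref{lem:smooth}}
For $x\in V$, let $\Delta(x)=\min_{\|\nu\|=1}\{h_V(\nu)-\ip\nu x\}$. This is the distance from $x$ to the boundary, and it is $1$-Lipschitz. Let $\nu(x)$ be a Borel choice of a minimizer. The point $b(x)=x+\Delta(x)\nu(x)$ lies in $V$, and $\nu(x)$ is a normal there. For $s\ge0$ put $\chi_r(s)=\min\{s,(2r-s)_+\}$ and $X_r(s)=\int_0^s\chi_r$. Define
\[
\psi_r(x)=\tfrac12\|x\|^2-X_r(\Delta(x)),\qquad
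\Phi_r(x)=x+\chi_r(\Delta(x))\,\nu(x).
\]
The point $\Phi_r(x)$ lies between $x$ and $b(x)$, so it belongs to $V$.

(R1) We have $0\le\Delta(x')\le\Delta(x)-\ip{\nu(x)}{x'-x}$. As $X_r$ is nondecreasing and $\chi_r$ is $1$-Lipschitz,
\[
X_r(\Delta(x'))\le X_r(\Delta(x))-\chi_r(\Delta(x))\ip{\nu(x)}{x'-x}+\tfrac12\|x'-x\|^2 .
\]
Subtracting this from $\frac12\|x'\|^2$ gives (R1).

(R2) This follows from $0\le\chi_{r'}\le\chi_r\le r$ and $\int_0^\infty\chi_r=r^2$.

(R3) With $\mu=\min\{\chi_r(\Delta(x)),\chi_r(\Delta(x'))\}\le r$, we have
\[
\|\Phi_r(x)-\Phi_r(x')\|\le2\|x-x'\|+\mu\|\nu(x)-\nu(x')\| .
\]
If $\|x-x'\|\ge2r$, the last term is at most $\|x-x'\|$. If $\|x-x'\|<2r$ and $\mu>0$, then $\Delta(x),\Delta(x')<2r$. So $\|b(x)-b(x')\|\le6r$, and the last term is at most $rH(6r)^{p-1}\le6Hr^p$.

(R4) Here $\Delta(x)\le r$, so $\Phi_r(x)=b(x)$ and $\|y-b(x)\|\le2r$. Since $\ip{\nu(x)}{y-b(x)}\le0$,
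\[
\ip\nu{y-b(x)}\le\ip{\nu-\nu(x)}{y-b(x)}\le H(2r)^p\le6Hr^p .
\]

\subsection{Proof of Lemma \ref{lem:poly}}
Write $V=\{x:s_j(x)\ge0,\ 1\le j\le M\}$, where the $s_j$ are affine with unit gradients. Let $J(z)=\{j:s_j(z)=0\}$. There are $\bar s>0$ and $C\ge1$ with this property: if $z\in V$ and $s_j(z)\le\bar s$, then some $z'\in V$ satisfies
\begin{equation}\label{hoff}
J(z')\supseteq J(z)\cup\{j\},\qquad\|z'-z\|\le Cs_j(z).
\end{equation}
Indeed, there are finitely many faces, and $s_j$ has a positive minimum on each face on which it has no zero. So the face required in \eqref{hoff} is nonempty if $\bar s$ is small. The distance bound is the theorem of \citet{hoffman}: the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints.

Let $\Lambda=2+3C$, $c_k=(\Lambda^{2k}-1)/2$ and $\bar r=\bar s/(3\Lambda^M)$. For $0\le r\le\bar r$ and $w\in\RR^d$, define
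\[
\Gamma_r(w)=\min_{z\in V}\big\{\tfrac12\|w-z\|^2-r^2c_{|J(z)|}\big\}.
\]
This is the minimum of the finitely many $C^1$ functions $\frac12{\rm dist}(w,V_J)^2-r^2c_{|J|}$, where $V_J=\{z\in V:J(z)\supseteq J\}\ne\emptyset$. Let $z_r(w)$ be a Borel choice of a minimizer.

Suppose that $r>0$ and ${\rm dist}(w,V)\le r$, and put $z=z_r(w)$ and $k=|J(z)|$. We claim that
\begin{equation}\label{snap}
\|w-z\|\le r\Lambda^k,\qquad\text{and}\qquad s_j(w)\le2r\ \Longrightarrow\ s_j(z)=0 .
\end{equation}
The first part follows from $\Gamma_r(w)\le r^2/2$. If the second fails, then $0<s_j(z)\le3r\Lambda^k\le\bar s$. The point $z'$ of \eqref{hoff} has $\|w-z'\|\le(\Lambda-1)r\Lambda^k$, so its objective value is at most
\[
\tfrac12r^2\Lambda^{2k}(\Lambda-1)^2-r^2c_{k+1}<-r^2c_k\le\Gamma_r(w).
\]
This is a contradiction.

Let $Y$ be uniform on the unit ball, let $K=1+2d\Lambda^M$, and for $0<r\le\bar r$ set
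\[
\psi_r(x)=\tfrac12\|x\|^2-\EE\,\Gamma_r(x+rY),\qquad\Phi_r(x)=\EE\,z_r(x+rY)\in V .
\]

(R1) We have $\Gamma_r(w')\le\Gamma_r(w)+\ip{w-z_r(w)}{w'-w}+\frac12\|w'-w\|^2$. Take $w=x+rY$ and $w'=x'+rY$, and average over $Y$.

(R2) The vector $\Phi_r(x)-x$ is the mean of $z_r(w)-w$ over the ball of radius $r$ around $x$. By \eqref{snap}, this integrand has norm at most $\Lambda^Mr$. Next, $r\mapsto\Gamma_r(x+rY)$ is a minimum of finitely many $C^1$ functions and vanishes at $0$. Almost everywhere, its derivative is that of a function attaining the minimum. So it is bounded in absolute value by $\Lambda^Mr+2rc_M\le2K^2r$, and we integrate.

(R3) The uniform densities on the balls of radius $r$ around $x$ and $x'$ are within $2d\|x-x'\|/r$ in $L^1$. The same bound on the integrand shows that $\Phi_r$ is $K$-Lipschitz.

(R4) For $j\in J(y)$ we have $s_j(x+rY)\le2r$, so $s_j(\Phi_r(x))=0$ by \eqref{snap}. The normal $\nu$ is a linear combination of the gradients of these $s_j$. Hence $\ip\nu{y-\Phi_r(x)}=0$.

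For $r>\bar r$ we reuse $\psi_{\bar r}$ and $\Phi_{\bar r}$. Then (R1)--(R3) persist, and (R4) holds with $\kappa=(K+1)/\bar r$, because $\|y-\Phi_r(x)\|\le(K+1)r$.

\subsection{Proof of Lemma \ref{lem:step}}
Write $z=z^{t+1}$ and $\Phi=\Phi_{\rho_{t+1}}$. By (R1), $\psi_{\rho_{t+1}}(x^{t+1})\le\psi_{\rho_{t+1}}(x^t)+\ip z{x^{t+1}-x^t}$. Inserting this into the definition of $G_{t+1}$ and using (R2) twice gives
\begin{equation}\label{dual}
G_{t+1}(u)\le G_t(u)+2K^2(\rho_t^2-\rho_{t+1}^2)+\ip{u-z}{x^t-x^{t+1}} .
\end{equation}
Let $\nu(i)=\tilde x^t(i)-\alpha_tg^t(i)-x^{t+1}(i)$ and $\zeta=\frac1m\sum_i\big(g^t(i)-\nabla f_i(x^t(i))\big)$. As $W$ is doubly stochastic,
\[
x^t-x^{t+1}=\frac1m\sum_i\nu(i)+\frac{\alpha_t}m\sum_i\nabla f_i(x^t(i))+\alpha_t\zeta .
\]
We bound the three contributions to \eqref{dual}.

\textbf{a)} The vector $\nu(i)$ is zero or a normal at $x^{t+1}(i)$. Its norm is the distance from $\tilde x^t(i)-\alpha_tg^t(i)$ to $V$, which is at most $\alpha_tB$. By Lemma~\ref{lem:cons} and (R4),
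\[
\ip{\nu(i)}{u-z}\le\ip{\nu(i)}{x^{t+1}(i)-z}\le\alpha_tB\kappa\rho_t^p .
\]

\textbf{b)} By (R2), \eqref{move} and Lemma~\ref{lem:cons}, $\|z-x^t(i)\|\le K\rho_{t+1}+\alpha_tB+\rho_t\le3K\rho_t$. Convexity and smoothness give
\[
\ip{\nabla f_i(x^t(i))}{u-z}\le f_i(u)-f_i(z)+\tfrac92K^2L\rho_t^2 .
\]

\textbf{c)} Given the past, the points $x^{t+1}(i)$ are independent. Each has variance at most $\alpha_t^2\sigma^2$, by nonexpansiveness. So $\hat x=\EE_tx^{t+1}\in V$ satisfies $\EE_t\|x^{t+1}-\hat x\|^2\le\alpha_t^2\sigma^2/m$. Also $\EE_t\zeta=0$ and $\EE_t\|\zeta\|^2\le\sigma^2/m$. By (R3) and the Cauchy--Schwarz inequality,
\[
\EE_t\ip\zeta{u-z}=\EE_t\ip\zeta{\Phi(\hat x)-\Phi(x^{t+1})}\le\frac{K\alpha_t\sigma^2}m+B\kappa\rho_t^p .
\]
Substituting a), b) and c) into \eqref{dual} proves the lemma.

\subsection{Proof of Lemma \ref{lem:body}}
There is nothing to prove for $p=1$. For $p>1$, write $V=U+Q$ with $Q=\bigcup_{1\le s\le2}(so+(s-1)U)$. Let $\nu,\nu'$ be normals at $y,y'$, scaled to have unit $\ell_q$ norm. Decompose $y=z+w$ and $y'=z'+w'$ with $z,z'\in U$ and $w,w'\in Q$. Each summand maximizes the corresponding linear function over its own set. Hence $\ip{\nu-\nu'}{w-w'}\ge0$, $z_j=|\nu_j|^{q-2}\nu_j$ and $z'_j=|\nu'_j|^{q-2}\nu'_j$. The inequality $(a-b)(|a|^{q-2}a-|b|^{q-2}b)\ge2^{2-q}|a-b|^q$, valid for $q\ge2$, gives
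\[
\|\nu-\nu'\|_q\|y-y'\|_p\ge\ip{\nu-\nu'}{z-z'}\ge2^{2-q}\|\nu-\nu'\|_q^q .
\]
So $\|\nu-\nu'\|_q\le2\|y-y'\|_p^{p-1}$. In $\RR^3$ we have $\|\cdot\|\le\sqrt3\|\cdot\|_q$ and $\|\cdot\|_p\le\sqrt3\|\cdot\|$, and therefore $\|\nu-\nu'\|\le6\|y-y'\|^{p-1}$. Finally, $\|\nu\|,\|\nu'\|\ge1$. Rescaling these vectors to unit Euclidean length is thus a projection onto the unit ball, which does not increase their distance.

\subsection{Proof of Lemma \ref{lem:tri}}
Note that $\beta=(-y_3)_+$ and $\ell(y)=\ell(x)$. Let $\nu=y-x'$ and $\theta=-\nu_3=x_3'-y_3$. Then $\|\nu\|\le2\alpha$, $\beta\le\theta_+$, and
\begin{equation}\label{change}
\ell(x')-\ell(x)=-\nu_1-\eta\theta .
\end{equation}
If $\nu=0$, then $\beta=0$ and (a) holds. Otherwise $\nu$ is a normal at $x'$. Write $x'=s(o+z)$ with $s\in[1,2]$ and $z\in U$. The point $z$ maximizes $\ip\nu\cdot$ over $U$. If $s=2$, then $\ell(x')\ge6-4\eta\ge5$ and (a) holds. If $s<2$, then $\ip\nu{o+z}\le0$, since otherwise a larger $s$ would increase $\ip\nu{x'}$. Together with $h_U(\nu)\ge|\nu_3|$, this gives
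\begin{equation}\label{wall}
-4\nu_1\ge h_U(\nu)-\theta\ge0 .
\end{equation}
By \eqref{change}, case (a) holds if $\theta\le0$, and also if $\theta>0$ and $-\nu_1\ge4\eta\theta$.

In the remaining case, $\bar\nu=\nu/\theta$ satisfies $\bar\nu_3=-1$ and $|\bar\nu_1|<4\eta$, and \eqref{wall} gives $h_U(\bar\nu)\le1+16\eta$. We claim that
\begin{equation}\label{strip}
|\bar\nu_2|\le1/4,\qquad|z_2|\le\delta,\qquad z_3\le-1+\delta .
\end{equation}
For $p=1$, we have $h_U(\bar\nu)\ge1+\delta|\bar\nu_2|$, so $|\bar\nu_2|\le1/4$. As $|\bar\nu_1|,|\bar\nu_2|<1$, the maximizer $z$ lies on the edge between the vertices $(0,\pm\delta,-1)$.

For $p>1$, we have $\|\bar\nu\|_q^q\le e^{16q\eta}=e^{\delta^p/2}\le1+\delta^p$. Hence $|\bar\nu_2|^q\le\delta^p$, that is, $|\bar\nu_2|\le\delta^{p-1}\le1/4$. The maximizer $z$ has the signs of $\bar\nu$, and $|z_j|^p=|\bar\nu_j|^q/\|\bar\nu\|_q^q$. So $|z_2|\le\delta$ and $-z_3\ge|z_3|^p\ge1/(1+\delta^p)\ge1-\delta$. This proves \eqref{strip}.

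It follows that $|x_2'|\le2\delta$ and $x_3'\le2\delta$. Thus $\theta\le\min\{2\alpha,\beta+2\delta\}$ and $|x_2'-y_2|\le\theta/4\le\alpha/2$. Since $\nu_1\le0$, \eqref{change} gives (b).

\section{Proof of Proposition \ref{pro:ave}}
The iterates stay on the first axis, and $F(x)-\min_VF=1-x_1$. For balanced data, $f=F$. Let $d_t=\EE(1-x_1^t)\ge0$. In both settings a client draws the value $-1$ with probability $1/2$, and its new coordinate is then at most $\max\{1-\alpha_t,-1\}$. With \eqref{move}, we get
\[
d_{t+1}\ge\min\{\alpha_t/2,1\},\qquad d_{t+1}\ge d_t-3\alpha_t .
\]
Since $d_0=1$, the two bounds together give $d_1\ge1/7$. Let $A=\sum_{t=1}^{T-1}\alpha_t$, so that the error equals $A^{-1}\sum_{t=1}^{T-1}\alpha_td_t$.

If $A\le\sqrt T$, the second bound shows that the error is at least
\[
\frac1A\int_0^A\Big(\frac17-3s\Big)_+ds\ge\frac{\min\{A,1/42\}}{14A}\ge\frac1{588\sqrt T}.
\]
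If $A>\sqrt T$, the rounds with $\alpha_t\ge1/(2\sqrt T)$ carry at least half of $A$. In these rounds $\alpha_{t-1}\ge\alpha_t$ gives $d_t\ge1/(4\sqrt T)$. So the error is at least $1/(8\sqrt T)$.

\section{Proofs of Theorem \ref{th:up} and Proposition \ref{pro:poly}}
Fix a $(K,\kappa,p)$-rounding. Let $a_t=\EE f(z^t)-f(x^*)$, and for $t<T$ put
\[
A_t=\sum_{s=t}^{T-1}\alpha_s\ge\frac{\alpha(T-t)^2}{2T},\qquad
R_t=\sum_{s=t}^{T-1}e_s,\qquad
M_t=\frac1{A_t}\sum_{s=t}^{T-1}\alpha_sa_{s+1}.
\]
Sum Lemma~\ref{lem:step} over all rounds with $u=x^*$, and over the rounds $t,\dots,T-1$ with $u=z^t$. By \eqref{G},
\[
M_0\le\frac{G_0(x^*)+R_0}{A_0},\qquad M_t-a_t\le\frac{R_t}{A_t}.
\]
For $t\ge1$, insert the second inequality into $A_{t-1}M_{t-1}=A_tM_t+\alpha_{t-1}a_t$. This gives
\[
M_t\le M_{t-1}+\Big(\frac1{A_t}-\frac1{A_{t-1}}\Big)R_t .
\]
We sum up to $t_1=T-\tau$ and exchange the order of summation:
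\begin{equation}\label{suffix}
M_{t_1}\le\frac{G_0(x^*)}{A_0}+\sum_{s=0}^{T-1}\frac{e_s}{A_{\min\{s,t_1\}}}
\le\frac{D^2+4K^2\rho^2}{\alpha T}+\sum_{s=0}^{T-1}\frac{2Te_s}{\alpha k_s^2}.
\end{equation}
Let $Z=K\alpha\sigma^2/m+2B\kappa\rho^p+\frac92K^2L\rho^2$. Since $p\ge1$ and $k_s\le T$, the first summand of $e_s$ is at most $\alpha(k_s/T)^2Z$. It contributes at most $2Z$ to \eqref{suffix}. The second summand vanishes for $s\ge t_1$, and is at most $4K^2\rho^2k_s/T^2$ otherwise. It contributes at most
\[
\frac{8K^2\rho^2}{\alpha T}\sum_{k=\tau+1}^T\frac1k\le\frac{8K^2\rho^2}{\alpha T}\ln\frac T\tau .
\]

It remains to pass from $M_{t_1}$ to the output $x$. For $t_1\le s<T$ we have $\rho_{s+1}=\rho_T$, and \eqref{move} gives $\|x^T-x^{s+1}\|\le B\alpha\tau^2/T\le\rho_T$. By Lemma~\ref{lem:cons} and (R2), $\|x-z^{s+1}\|\le3K\rho_T$. Therefore $\EE f(x)-f(x^*)\le M_{t_1}+3KB\rho_T$, where $3KB\rho_T=K\rho^2/(4\alpha T)$. Altogether,
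\begin{equation}\label{master}
\EE f(x)-f(x^*)\le\frac{D^2+8K^2\rho^2\ln(eT/\tau)}{\alpha T}+\frac{2K\alpha\sigma^2}m+4B\kappa\rho^p+9K^2L\rho^2 .
\end{equation}
Lemma~\ref{lem:smooth} turns this into the first bound of Theorem~\ref{th:up}.

For the stated $\alpha$, put $\omega=\tau/T\le1$. Then $1/(\alpha T)\le1/\sqrt{mT}+\omega^{p/(p+1)}$, $\alpha/m\le1/\sqrt{mT}$ and $\rho\le12B\omega^{1/(p+1)}$. The logarithmic term satisfies
\[
\frac{\rho^2\ln(e/\omega)}{\alpha T}=12B\rho\,\omega\ln(e/\omega)=\OO(\omega).
\]
This proves \eqref{rate}. Using Lemma~\ref{lem:poly} in \eqref{master} proves Proposition~\ref{pro:poly}.

\section{Proof of Theorem \ref{th:low}}
We use the instance of Section~\ref{sec:hard} and the convex potential $\phi(x)=(5-\ell(x))_+^2$. The gradient does not depend on the point. So one round of client $i$ is the step of Lemma~\ref{lem:tri} from $x=\tilde x^t(i)$. Condition on the data and on the past, so that $x$, the step size $\alpha$ and $\beta$ are fixed. Put $\gamma=(5-\ell(x))_+\le3$.

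A sign $\xi$ for which (a) holds gives $\phi(x')\le(\gamma-3\eta\beta)_+^2$. Call $\xi$ \emph{exceptional} if (a) fails. By (b), an exceptional sign satisfies
\begin{equation}\label{exc}
|x_2+\alpha\xi|\le2\delta+\alpha/2 .
\end{equation}
Since $|x_2|\le2$ and $\delta\le1$, this forces $\beta\le\alpha\le8$. Hence, whichever sign is drawn,
\begin{equation}\label{crude}
\phi(x')\le(\gamma+10\eta)^2\le\phi(x)+85\eta .
\end{equation}
Call a client \emph{balanced} if each sign makes up at least a quarter of its data. For a balanced client there are three cases.

\textbf{a)} If no sign is exceptional, then $\phi(x')\le\phi(x)$.

\textbf{b)} If both signs are exceptional, \eqref{exc} gives $2\alpha\le4\delta+\alpha$. So $\alpha\le4\delta$ and
$\phi(x')\le(\gamma+8\eta\delta)^2\le\phi(x)+112\eta\delta$.

\textbf{c)} If exactly one sign is exceptional, it is drawn with probability at most $3/4$. The terms in $\gamma\eta\beta$ then cancel:
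\[
\EE\phi(x')\le\tfrac34(\gamma+\eta\beta+2\eta\delta)^2+\tfrac14(\gamma-3\eta\beta)_+^2
\le\gamma^2+3\gamma\eta\delta+219\eta^2\le\phi(x)+228\eta\delta .
\]

By Hoeffding's inequality, a client is unbalanced with probability at most $2e^{-n/8}\le2/T$, and for such a client we use \eqref{crude}. Communication does not increase $\sum_i\phi(x^t(i))$, because $\phi$ is convex and $W$ is doubly stochastic. As $\phi(x^0)=0$, we obtain for $t\le T$
\[
\EE\phi(x^t)\le\frac1m\sum_i\EE\phi(x^t(i))\le228\,T\eta\delta+170\eta .
\]
The product $\eta\delta$ is a constant multiple of $\eta^{(p+1)/p}$. So for $\eta=2c_pT^{-p/(p+1)}$ with $c_p$ small enough, the right side is at most $1/4$. Then $\EE\ell(x^t)\ge5-\sqrt{\EE\phi(x^t)}\ge9/2$, and \eqref{gap} gives the error $\eta/2$. Lemma~\ref{lem:body} provides the smoothness of $V$.

If each client stores the two signs equally often, then all clients are balanced and $f=F$. The same argument then bounds the optimization error.

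\section{Proof of Theorem \ref{th:graph}}
In the instance of Section~\ref{sec:hard}, let half of the clients store only $+1$ and the others only $-1$. Then $f=F$ and $\sigma=0$. From $\|W^k-P\|_\infty\le2\lambda^k$ we get $\tau\le3/(1-\lambda)$.

By symmetry, the two groups are at the points $(x_1^t,\pm v_t,x_3^t)$, and communication moves them to $(x_1^t,\pm\lambda v_t,x_3^t)$. The function $\ell$ equals $\ell(x^t)$ at all four points. We follow a client that stores $+1$, for which $y_2=\lambda v_t+\alpha_t$. Projection onto a set that is symmetric in $x_2$ cannot reverse the sign of $x_2$, so $v_t\ge0$ for all $t$.

Suppose that $v_{t+1}\le2\delta$, and let $\nu=y-x'$. If $\nu\ne0$, its mirror image is a normal at the mirror image of $x'$. Lemma~\ref{lem:body} gives $2|\nu_2|/\|\nu\|\le6(4\delta)^{p-1}\le1/2$. Since $\|\nu\|\le2\alpha_t$, we have $|\nu_2|\le\alpha_t/2$ in either case, and so $v_{t+1}\ge\lambda v_t+\alpha_t/2$. Therefore $b_t=\min\{v_t,2\delta\}$ satisfies, in every round,
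\[
b_{t+1}-\lambda b_t\ge\frac{\alpha_t}2\,\mathbf 1\{v_{t+1}\le2\delta\}.
\]
Summing over $t<T$ yields
\[
\sum_{t<T:\ v_{t+1}\le2\delta}\alpha_t\le4\delta\big(1+(1-\lambda)T\big)\le\frac{16\delta T}\tau .
\]
By Lemma~\ref{lem:tri}, the quantity $\min\{\ell(x^t),5\}$ decreases only in these rounds, and by at most $2\eta\alpha_t$. Hence $\ell(x^t)\ge5-32\eta\delta T/\tau$ for $t\le T$. For $\eta=2c_p'(\tau/T)^{p/(p+1)}$ with $c_p'$ small enough, this is at least $9/2$, and \eqref{gap} completes the proof.

\section{Proof of Theorem \ref{th:gen}}
\textbf{a)} For the upper bound we first repeat the stability argument of \citet{lebars}, to check that it tolerates the projection. We have $\alpha_tL\le1\le2w_{ii}$. So $x\mapsto w_{ii}x-\alpha_t\nabla f(x;\xi)$ is $w_{ii}$ times a gradient step of size at most $2/L$, and such a step is nonexpansive \citep{hardt}. Let $x^t(i)$ and $y^t(i)$ be two runs with the same indices, on data sets that differ in one sample. As the projection is nonexpansive,
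\[
\|x^{t+1}(i)-y^{t+1}(i)\|\le\sum_lw_{il}\|x^t(l)-y^t(l)\|+2\alpha_tB\,\mathbf 1\{\text{client $i$ draws that sample}\}.
\]
Summing over $i$ and $t$ gives $\EE\|x^T-y^T\|\le2B\alpha T/(mn)$. So $x^T$ is uniformly stable with constant $2B^2\alpha T/(mn)$, and this constant bounds $\EE[F(x^T)-f(x^T)]$ \citep{hardt}. Since $\EE f(x^*)\le\min_VF$,
\[
\epsilon_{\text{ex-gen}}\le\frac{2B^2\alpha T}{mn}+\EE[f(x^T)-f(x^*)] .
\]
Apply Theorem~\ref{th:up} to each data set, with $\sigma=B$. Both $\alpha T/(mn)$ and $\alpha/m$ are at most $\alpha T/N\le1/\sqrt N$. Moreover, $1/(\alpha T)\le(1+L)(1/\sqrt N+(\tau/T)^{p/(p+1)})$. The terms containing $\rho$ are bounded as in the proof of \eqref{rate}.

\textbf{b)} In the lower bound, the term $T^{-p/(p+1)}$ is Theorem~\ref{th:low}. The term $1/\sqrt N$ follows from the classical two-point argument. On the same body, take $f(x;\xi)=2-\xi x_2$ with $\xi\in\{\pm1\}$ and $\EE\xi=\pm\mu$, where $\mu=1/(4\sqrt N)$. The output is a function of independent indices and of at most $N$ i.i.d.\ samples. The relative entropy per sample is at most $3\mu^2$. By Pinsker's inequality, the two laws of the output are within $1/2$ in total variation. The coordinate $x_2$ ranges over $[-2,2]$ on $V$, so the two excess errors sum to
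\[
\mu\big(4-\EE_+x_2^T+\EE_-x_2^T\big)\ge2\mu .
\]
One of them is therefore at least $\mu$. Taking the worst of the three instances proves the claim.
\end{document}
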